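\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Identification of mark-specific causal effects when continuous marks are dependent Gaussian risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When continuous marks are competing causes, each subject has a potential failure time for every mark, and only the earliest time and its mark can be observed. The mark is then not ignorable. We show that mark-specific causal effects can still be identified from a randomized trial with independent censoring and arbitrarily short follow-up. We assume that, after a known transformation, the potential failure times in each arm form a Gaussian process with $C^2$ paths and unknown mean and covariance functions. Identification holds at marks assumed to be dominant, a condition defined by a regression inequality and met by nondegenerate processes with constant variance. When the variance is not constant, selection bias can persist among the earliest failures, and an explicit formula removes it. If the transformation is unknown and the paths are $C^3$, the mean functions are identified on an interval of dominant marks up to a common affine map. Counterexamples show that without dominance even the sign of the effect can be unidentified. For the logarithmic transformation and $C^\infty$ paths, we construct an estimator that, with suitable tuning, converges at a polynomial rate on dominant marks and is asymptotically normal.
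\end{abstract}

\noindent{\it Keywords:} Identified minimum; Post-treatment variable; Rice formula; Selection bias; Sieve analysis.

\section{Introduction}

A preventive treatment may work against some forms of a disease and not against others. Randomization justifies comparing the two arms as a whole. It does not justify comparing subjects who failed from the same cause, because the cause is itself an outcome.

\subsection{Motivation and contributions}

In the Antibody Mediated Prevention (AMP) trials, each HIV-1 infection is labelled by a continuous mark, the resistance of the infecting virus to the antibody under study (Corey et al., 2021). For such data, Qu, Lv and Sun (2026) introduced the potential failure time $T(a,v)$ under treatment $a\in\{0,1\}$ and mark $v\in[0,1]$, and the effect
$$
\tau(v)=\tau_1(v)-\tau_0(v),\qquad \tau_a(v)=\E[T(a,v)].
$$
They identify $\tau_a(v)$ with the regression $\E[T\mid A=a,V=v]$ of the failure time on the realized mark in arm $a$. This requires the mark to be independent of $T(a,v)$, and follow-up long enough that every failure time can be observed.

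Both requirements are problematic. The trial they analyze recorded 98 infections among 2,687 participants. More seriously, if marks are competing causes, the realized time and mark are
\begin{equation}\label{race}
T(a)=\min_v T(a,v),\qquad V(a)=\arg\min_v T(a,v).
\end{equation}
Suppose that the minimizer is unique and has a density, and that the means are finite. Then $T(a,v)>T(a)$ almost surely, so $\tau_a(v)>\E[T(a)]$ for every $v$. The regression, however, averages to $\E[T(a)]$. Hence the two functions cannot agree. Nor can ignorability simply be dropped: adding $c\{v-V(a)\}^2$, $c>0$, to $T(a,v)$ changes $\tau_a(v)$ and nothing observable. This leads to the question:

{\it Can $\tau(v)$ be recovered when the mark is selected by \eqref{race}, the dependence between marks is unknown, and only early failures are seen?}

We answer it for the continuous analogue of the classical normal competing risks model, in which a transformation of $T(a,\cdot)$ is a smooth Gaussian process. Its mean and covariance are nonparametric, and the two arms need share neither. No covariate or instrument is used. There are four contributions.

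First, with a known transformation, we identify the distribution of $T(a,v)$ at marks that satisfy a regression inequality, which we call dominance. The continuum creates a difficulty that finitely many risks do not. An interior minimizer is a stationary point of the latent path, and the bias from conditioning on this event need not vanish even for the earliest failures. We show that the lower tail of the data determines this bias, in closed form. We also show that the data distinguish dominance from its strict violation.

Second, for $C^3$ paths we allow the transformation to be unknown. On an interval of dominant marks, the two mean functions are then identified up to a common affine map, and so is the sign of the effect on the median failure time.

Third, we show that dominance cannot be dropped. Both at the boundary of the inequality and beyond it, there are smooth Gaussian models with the same observable distribution and effects of opposite signs.

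Fourth, for the logarithmic transformation and $C^\infty$ paths, we turn the formula into an estimator on dominant marks. With suitable tuning it has a polynomial rate of convergence and yields pointwise confidence intervals.

\subsection{Related works}

Methods for continuous marks mainly concern observable quantities, such as the joint distribution of time and mark (Huang and Louis, 1998), mark-specific hazards (Sun, Gilbert and McKeague, 2009) and mark density ratios (Juraska and Gilbert, 2013). The causal estimand studied here is due to Qu, Lv and Sun (2026).

Latent failure time distributions are not identified without restrictions (Tsiatis, 1975). N\'adas (1971) showed that the minimum and its label determine a bivariate normal law, and Heckman and Honor\'e (1990) studied the related Roy model. Basu and Ghosh (1978) treated further normal cases, including three risks with each pairwise regression slope below one. Dominance is the analogue of their condition. Deresa and Van Keilegom (2021) allowed an unknown transformation for two normal risks. Other results use covariates (Heckman and Honor\'e, 1989), or obtain signs or ratios of effects under a covariate-invariant copula (Lo and Wilke, 2017; Shih, Lo and Wilke, 2026). All of these concern finitely many risks. We know of no earlier result that recovers the mean and variance functions of a Gaussian process with unknown covariance from its minimum and minimizer.

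Our starting point is the theory of Gaussian extremes. Lemma \ref{density} below is a localized form of Theorem 3 of Aza\"is and Wschebor (2008). The accuracy of its leading term is established by the method of that paper and of Taylor, Takemura and Adler (2005). Those works compute the tail from the process, whereas we solve the inverse problem. The use of a tail to overcome selection is the idea of identification at infinity (Chamberlain, 1986).

\subsection{Organization of the article}

Section \ref{main} gives the identification results and the counterexamples. Section \ref{est} treats estimation and testing, and Section \ref{concl} discusses limitations. All proofs are in the Appendix.

\section{Main results}\label{main}

\subsection{Identification}

Let $A$ be the assigned arm and $C>0$ the censoring time. Put $(T,V)=(T(A),V(A))$, $Y=\min\{T,C\}$ and $\Delta=I(T\le C)$. The data are $n$ independent copies of $(Y,\Delta,\Delta V,A)$.

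\medskip
\noindent{\bf Condition 1} (Trial). (i) The minimum in \eqref{race} is almost surely attained at a single mark. (ii) $A$ is independent of the potential failure times, and $0<\PP(A=1)<1$. (iii) $C$ is independent of $(T,V)$ given $A$.

\medskip
\noindent{\bf Condition 2} (Gaussian risks). For an increasing bijection $H:(0,\infty)\to\mathbb R$, each process $X_a(v)=H\{T(a,v)\}$ is Gaussian with paths in $C^2[0,1]$. Its mean and variance are denoted by $\mu_a(v)$ and $\sigma_a^2(v)$.
\medskip

Since $Y>0$, there is an $L>0$ with $\PP(Y>L\mid A=a)>0$ in both arms. Condition 1 identifies $S_a(t)=\PP(C\ge t\mid A=a)$ on $[0,L]$, and hence the law of $(T(a),V(a))$ on $\{T(a)\le L\}$. We use nothing else, and $L$ may be arbitrarily small.

Fix an arm, drop its index, and write $M=\min_vX(v)$. A mark $v\in(0,1)$ is {\it regular} if $(X(v),X'(v))$ has a nonsingular covariance matrix. For such a mark, let $B_v(w)$ be the slope in $t$ of $\E[X(w)\mid X(v)=t,\,X'(v)=0]$. Then $B_v(v)=1$ and $B_v'(v)=0$, where the derivative is in $w$. We call a regular mark $v$
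\begin{itemize}
\item {\it dominant} if $B_v(w)<1$ for all $w\ne v$ and $B_v''(v)<0$;
\item {\it shadowed} if $B_v(w)>1$ for some $w$;
\item {\it borderline} otherwise.
\end{itemize}
Dominance is regression to the mean. A subject whose path has a very low stationary point at $v$ is expected to be less extreme at other marks.

If $\sigma'(v)=0$, then $B_v(w)=\Cov\{X(w),X(v)\}/\sigma^2(v)$. Suppose that distinct marks have correlation less than one. It follows that every regular mark at which $\sigma$ attains its global maximum is dominant. With constant variance this covers all regular marks, whatever the mean and correlation functions.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define the following functions of a regular mark:
\begin{gather*}
\kappa=\{\Var X'\}^{1/2},\qquad \beta=\Cov(X,X')/\kappa,\qquad y=\mu'/\kappa,\\
m=\mu-\beta y,\qquad s=(\sigma^2-\beta^2)^{1/2},\qquad p=\phi(y)y',\qquad q=-\phi(y)sB_v''(v)/\kappa .
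\end{gather*}
Thus $m$ and $s^2$ are the mean and variance of $X(v)$ given $X'(v)=0$, and $q>0$ at dominant marks. Set
\begin{equation}\label{fstar}
f^*(t,v)=s^{-1}\phi(x)(p-qx),\qquad x=(t-m)/s,
\end{equation}
and
$$
\gamma(v)=\inf_{w\ne v}\frac{s^2(v)\{1-B_v(w)\}^2}{\Var\{X(w)\mid X(v),X'(v)\}} .
$$

\begin{theorem}\label{T1}
Suppose that Conditions 1 and 2 hold with $H$ known, and that $v$ is dominant for $X$.

(i) We have $\gamma(v)\in(0,\infty]$. For every $0<\gamma<\gamma(v)$, the density $f$ of $(M,V)$ satisfies
\begin{equation}\label{tail}
f=f^*\{1+O(e^{-\gamma x^2/2})\}\qquad\text{as }t\to-\infty,
\end{equation}
uniformly over marks in a neighborhood of $v$. The observed data determine $m,s,p,q$ on that neighborhood.

(ii) The value $y$ is the unique solution of the first equation below, and
\begin{equation}\label{inverse}
\frac{y}{\phi(y)}=\frac{m'q+s'p}{sq^2},\qquad
\mu=m+\frac{s'y\phi(y)}{q},\qquad
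\sigma^2=s^2+\Big\{\frac{s'\phi(y)}{q}\Big\}^2 .
\end{equation}

(iii) Let $\tilde X$ be another Gaussian process with $C^2$ paths and an almost surely unique minimizer. Suppose that it gives the same law of $(M,V)$ on $\{M\le H(L)\}$, and that $v$ is regular for it. Then $v$ is not shadowed for $\tilde X$. If $v$ is dominant for $\tilde X$, then $\tilde X(v)$ and $X(v)$ have the same distribution.
\end{theorem}

Theorem \ref{T1} identifies the distributions of $T(0,v)$ and $T(1,v)$ in the model where $v$ is dominant in both arms. For $H=\log$,
\begin{equation}\label{tau}
\tau(v)=\exp\{\mu_1(v)+\sigma_1^2(v)/2\}-\exp\{\mu_0(v)+\sigma_0^2(v)/2\}.
\end{equation}

The tail of the data is centered at $m$, not at $\mu$. The difference $\beta y$ involves the unknown variance of $X'(v)$, and \eqref{inverse} recovers it from the way the tail changes with the mark. Four functions are observed and three suffice to generate them, which leaves the testable restriction $p=\{\Phi(y)\}'$. Part (iii) shows that, among models in which $v$ is regular and not borderline, dominance is itself a property of the observed distribution.

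The next result gives two models in which the whole curve is identified. The second allows shadowed marks.

\begin{corollary}\label{C1}
Suppose that Conditions 1 and 2 hold with $H$ known, all interior marks are regular, and distinct marks have correlation less than one. Then $\mu_a$ and $\sigma_a$ are identified on $[0,1]$ in each of the following models:
(a) $\sigma_a$ is constant;
(b) $\mu_a$ and $\sigma_a^2$ are real analytic on $(0,1)$, and $\sigma_a$ attains its maximum in $(0,1)$.
\end{corollary}

\subsection{Unknown transformation}

We now leave $H$ unspecified. The model is unchanged if $H$ and both processes undergo the same increasing affine map. For the mean functions, this is the only ambiguity.

\begin{theorem}\label{T2}
Let $(H,X_0,X_1)$ and $(\tilde H,\tilde X_0,\tilde X_1)$ satisfy Conditions 1 and 2 with $C^3$ paths, and give the same observed distribution. Suppose that all marks in an open interval $I$ are dominant for all four processes. Then there are constants $c>0$ and $c_0$ such that
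$$
\tilde\mu_a(v)=c\,\mu_a(v)+c_0,\qquad v\in I,\ a\in\{0,1\}.
$$
Moreover, $\tilde\sigma_a(v)=c\,\sigma_a(v)$ for $v\in I$, unless $\mu_a$ is constant near $v$.
\end{theorem}

The median of $T(a,v)$ is $H^{-1}\{\mu_a(v)\}$. Theorem \ref{T2} therefore identifies the marks in $I$ at which treatment increases or decreases the median. It also identifies whether $\mu_1-\mu_0$ is zero or constant on $I$. We do not claim that $H$, or $\tau(v)$ on the original time scale, is identified in this larger model.

\subsection{Nonidentification without dominance}

\begin{theorem}\label{T3}
There are Gaussian processes $X$ and $\tilde X$ on $[0,1]$, with $C^\infty$ paths and almost surely unique minimizers, and an open interval $I$, such that:

(i) both give the same law of $(M,V)$, which has a positive density on $\mathbb R\times I$;

(ii) every mark in $I$ is borderline for both;

(iii) $\mu>\tilde\mu$ and $\sigma\ge\tilde\sigma$ on $I$.

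\noindent The same statement holds with ``shadowed'' in place of ``borderline''.
\end{theorem}

With $H=\log$, take $(X_0,X_1)$ to be $(X,\tilde X)$, $(X,X)$ or $(\tilde X,X)$. The three trials are indistinguishable even without censoring, yet $\tau$ is negative, zero and positive on $I$, respectively. Smoothness and normality alone are therefore not enough, and the strict inequalities that define dominance cannot be replaced by weak ones.

\section{Estimation and testing for causal effects}\label{est}

Take $H=\log$. Let $n_a$ be the size of arm $a$ and $\widehat S_a$ the Kaplan--Meier estimator of $S_a$. With $K_h(u)=K(u/h)/h$, define
$$
\widehat f_a(t,v)=\frac1{n_a}\sum_{i:A_i=a}\frac{\Delta_i}{\widehat S_a(Y_i)}K_h(\log Y_i-t)K_h(V_i-v).
$$
We fit \eqref{fstar} through the four points $t_j=-(2c_a\log n)^{1/2}+j$, $j=0,1,2,3$, where $c_a>0$ is a tuning constant. The fit is explicit. With $\rho=m+sp/q$,
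\begin{equation}\label{rho}
f^*(t,v)=qs^{-2}(\rho-t)\phi(x),
\end{equation}
so $\log f^*-\log(\rho-t)$ is quadratic in $t$. The third difference of $\log f^*(t_j,v)$ therefore equals $D(\rho-t_0)$, where
$$
D(u)=\log(u-3)-3\log(u-2)+3\log(u-1)-\log u
$$
increases from $-\infty$ to $0$ on $(3,\infty)$.

Replacing $f^*$ by $\widehat f_a$ and inverting $D$ gives $\widehat\rho$. The remaining quadratic gives $\widehat m,\widehat s,\widehat q$, and then $\widehat p$. We substitute these functions and their derivatives into \eqref{inverse} and \eqref{tau} to obtain $\widehat\tau_a(v)$ and $\widehat\tau(v)$. If a step is undefined, the estimate is set to zero.

Thus $\widehat\tau_a(v)$ is a smooth function of the eight averages $\widehat f_a(t_j,v)$ and $\partial_v\widehat f_a(t_j,v)$. Let $\widehat\vartheta_{ai}$ be the inner product of its gradient with the eight summands of subject $i$, and put
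$$
\widehat{\rm se}^2(v)=\sum_a n_a^{-2}\sum_{i:A_i=a}\widehat\vartheta_{ai}^2 .
$$

\medskip
\noindent{\bf Condition 3} (Smoothness and tuning). (i) $H=\log$, the paths are $C^\infty$, and all marks in $[b_L,b_U]\subset(0,1)$ are dominant in both arms. (ii) $\theta_a(v)=c_a/s_a^2(v)<1$ on $[b_L,b_U]$. (iii) $h=n^{-\epsilon}$ with $\epsilon>0$. The kernel $K\in C^2(\mathbb R)$ is symmetric, vanishes outside $[-1,1]$, integrates to one, and has zero moments of orders $1,\dots,r-1$, where $r\ge1/\epsilon$.

\begin{theorem}\label{T4}
Suppose that Conditions 1--3 hold. Fix $0<\gamma<\min_{a,v}\gamma_a(v)$ and let
$$
\nu=\min_{a,v}\min\big[\gamma\theta_a(v),\{1-\theta_a(v)\}/2\big],
$$
where $v$ ranges over $[b_L,b_U]$. If $3\epsilon<\nu$, then
$$
\sup_{v\in[b_L,b_U]}|\widehat\tau(v)-\tau(v)|=O_p(n^{-\nu+3\epsilon}).
$$
If, in addition, $\theta_a(v)>1/(2\gamma+1)$ in both arms at a given $v\in[b_L,b_U]$, then
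$$
\{\widehat\tau(v)-\tau(v)\}/\widehat{\rm se}(v)\stackrel{d}{\longrightarrow}N(0,1).
$$
\end{theorem}

At a single mark, the choice $\theta_a=1/(2\gamma+1)$ gives an exponent arbitrarily close to $\gamma/(2\gamma+1)$. The normal limit gives a confidence interval and a test for a local effect. For a global or heterogeneous effect, one may reject the null hypothesis when $\sup|\widehat\tau(v)|$ or $\sup|\widehat\tau(v_1)-\widehat\tau(v_2)|$, respectively, exceeds $1/\log n$. Both error probabilities tend to zero at each fixed model covered by the theorem.

A small example shows why the correction in \eqref{inverse} is needed. Let $\xi_1,\xi_2$ be independent standard normal variables and
$$
X_a(v)=e^v\{1+\xi_1\cos(\lambda_av)+\xi_2\sin(\lambda_av)\},\qquad \lambda_0=1,\ \lambda_1=2.
$$
Here $B_v(v+u)=e^u\{\cos(\lambda_au)-\lambda_a^{-1}\sin(\lambda_au)\}$, so all interior marks are dominant. Both arms have $X_a(v)\sim N(e^v,e^{2v})$, and $\tau\equiv0$. However, $m_0(v)=e^v/2$ and $m_1(v)=4e^v/5$. Comparing the locations of the two tails would indicate an effect at every mark. Formula \eqref{inverse} returns $\mu_a(v)=e^v$ in both arms.

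\section{Conclusion}\label{concl}

For smooth Gaussian risks and a known transformation, mark-specific effects at dominant marks are identified without mark ignorability and without complete follow-up. Without dominance they need not be.

The results rest on normality of the lower tail, and the estimator extrapolates from early failures. Its guarantees are asymptotic, its tuning depends on $s_a$ and $\gamma_a$, and we do not claim that its rate is optimal. We have not evaluated it numerically, and we would not expect it to be precise with fewer than a hundred events, as in the AMP analysis. Open problems include adaptive tuning, vector-valued marks, and a characterization of the shadowed marks that remain identified.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We use three standard facts about Gaussian measures on separable Banach spaces (see Bogachev, 1998).
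\begin{itemize}
\item Fernique's theorem: the norm has all moments. Hence a Gaussian process with $C^k$ paths is also $C^k$ as a map into $L^2$.
\item Borell's inequality: a continuous Gaussian process $U$ on a compact set, with variance at most $\varsigma^2$, satisfies $\PP(\max U\ge\E\max U+z)\le e^{-z^2/(2\varsigma^2)}$ for $z>0$.
\item If $E_0,E_1$ are closed convex sets of positive probability and a Borel set $E$ contains $(1-e)E_0+eE_1$, $0<e<1$, then $\Psi\{\PP(E)\}\ge(1-e)\Psi\{\PP(E_0)\}+e\Psi\{\PP(E_1)\}$. This holds for $\Psi=\log$ (log-concavity) and for $\Psi=\Phi^{-1}$ (Ehrhard, 1983).
\end{itemize}

At a regular mark $v$, define the independent standard normal variables
$$
\eta_2=(X'-\mu')/\kappa,\qquad \eta_1=(X-\mu-\beta\eta_2)/s .
$$
They are $C^1$ in $v$ as elements of $L^2$. Put $\omega=\E[\eta_1'\eta_2]$. Orthonormality gives $\E[\eta_2'\eta_1]=-\omega$ and $\E[\eta_j'\eta_j]=0$. Let $k_j(w)=\Cov\{X(w),\eta_j\}$, so that $k_1=sB_v$, and define
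$$
d_v(w)=s\{1-B_v(w)\},\qquad R_v(w)=X(w)-m-k_1(w)\eta_1-k_2(w)(\eta_2+y).
$$
The process $R_v$ is independent of $(\eta_1,\eta_2)$. Both $R_v$ and $d_v$ vanish at $w=v$, together with their first derivatives. Since $X''=\mu''+\kappa'\eta_2+\kappa\eta_2'$,
\begin{equation}\label{second}
d_v''(v)=\kappa\omega,\qquad \E R_v''(v)=\mu''-\kappa'y=\kappa y' .
\end{equation}
In particular, $q=\phi(y)\omega$. For real $z$, let
$$
N_z=R_v''(v)+zd_v''(v),\qquad E_z=\{R_v(w)+zd_v(w)\ge0\text{ for all }w\}.
$$
On $E_z$ we have $N_z\ge0$.

\begin{lemma}\label{density}
On the regular marks, $(M,V)$ has the density
$$
f(t,v)=\frac{\phi(x)\phi(y)}{s\kappa}\,G_v(-x),\qquad G_v(z)=\E[N_zI(E_z)].
$$
\end{lemma}

\noindent{\it Proof.} Fix a regular mark $v_0$, and put $\xi=\eta_2(v_0)$ and $k(w)=\Cov\{X(w),\xi\}$. Then $X=\xi k+X^\circ$ with $X^\circ$ independent of $\xi$, and $k'>0$ on an interval $J\ni v_0$ of regular marks. For $v\in J$, the equation $X'(v)=0$ is equivalent to $\xi=\zeta(v)$, where $\zeta=-(X^\circ)'/k'$. The path $X^v=\zeta(v)k+X^\circ$ has second derivative $-k'(v)\zeta'(v)$ at $v$. Apply the area formula to the $C^1$ function $\zeta$, conditionally on $X^\circ$. For measurable $\Gamma\ge0$,
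$$
\E\sum_{v\in J:X'(v)=0}\Gamma(v,X)=\int_J\E\Big[\Gamma(v,X^v)\,|(X^v)''(v)|\,\frac{\phi\{\zeta(v)\}}{k'(v)}\Big]dv .
$$
The law of $X^v$, weighted by $\phi\{\zeta(v)\}/k'(v)$, equals $\phi(y)/\kappa$ times the Gaussian conditional law of $X$ given $X'(v)=0$. Indeed, both measures are the weak limit of $(2\delta)^{-1}\PP(X\in\cdot\,,|X'(v)|<\delta)$ as $\delta\to0$. Under the conditional law, $X(v)=m+s\eta_1$ and $X-X(v)=R_v-\eta_1d_v$. Now let $\Gamma$ indicate that $v$ is a global minimizer and that $(X(v),v)$ lies in a given Borel set. The minimizer is unique, so the lemma follows. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{T1}.} (i) By Taylor's formula with integral remainder, $R_v(w)/(w-v)^2$ and $d_v(w)/(w-v)^2$ extend to jointly continuous functions of $(v,w)$. A mark $v$ is dominant exactly when the second function is positive for all $w\in[0,1]$. Hence the dominant marks form an open set, and on it $U_v(w)=R_v(w)/d_v(w)$ is a jointly continuous Gaussian process. Consequently $1/\gamma(v)=\max_w\Var U_v(w)$ is finite and continuous.

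The event $E_z$ equals $\{\min_wU_v(w)\ge-z\}$. Borell's inequality and H\"older's inequality give
$$
|G_v(z)-\E N_z|\le\E[|N_z|I(E_z^c)]=O(e^{-\gamma z^2/2}),\qquad z\to\infty,
$$
uniformly near $v$, for every $\gamma<\gamma(v)$. By \eqref{second}, $\E N_z=\kappa(y'+\omega z)$ with $\omega>0$. Lemma \ref{density} now gives \eqref{tail}.

In particular,
$$
\log f(t,v)=-x^2/2+\log|x|+\log\{q/(s\sqrt{2\pi})\}-p/(qx)+O(x^{-2}).
$$
The coefficients of $t^2$, $t$, $1$ and $1/t$ determine $s$, $m$, $q$ and $p$ in turn. This remains true if $f(\cdot,v)$ is known only almost everywhere. So the four functions are determined at almost every mark in the neighborhood, and at every mark by continuity.

(ii) Differentiating $X-\mu=s\eta_1+\beta\eta_2$ gives
$$
\kappa\eta_2=s'\eta_1+s\eta_1'+\beta'\eta_2+\beta\eta_2'.
$$
Taking inner products with $\eta_1$ and $\eta_2$ yields $s'=\beta\omega$ and $\kappa=s\omega+\beta'$. Therefore
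$$
m'=\kappa y-\beta'y-\beta y'=s\omega y-s'y'/\omega .
$$
Substituting $y'/\omega=p/q$ and $\omega=q/\phi(y)$ gives the first equation in \eqref{inverse}. Its solution is unique because $y\mapsto y/\phi(y)$ is an increasing bijection of $\mathbb R$. Finally, $\beta=s'/\omega=s'\phi(y)/q$, $\mu=m+\beta y$ and $\sigma^2=s^2+\beta^2$.

(iii) The last assertion follows from (i) and (ii). Suppose that $v$ is shadowed for $\tilde X$. Being dominant and being shadowed are open conditions. After moving $v$ slightly, we may therefore assume that the two densities at $v$ agree for almost every $t\le H(L)$. In the rest of this proof, $G$, $E_z$, $N_z$, $R$ and $d$ refer to $\tilde X$ at this mark, and $\Pi(z)=\PP(E_z)$.

By Lemma \ref{density} and \eqref{tail}, there is a polynomial $Q$ of degree at most two such that $G(z)\asymp ze^{-Q(z)}$ for almost all large $z$. Since $d(w)<0$ for some $w$, we have $\Pi(z)\le e^{-cz^2}$ for some $c>0$ and all large $z$. The Cauchy--Schwarz inequality gives $G(z)\le Cz\Pi(z)^{1/2}$. Hence $Q$ has a positive quadratic coefficient, and
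\begin{equation}\label{Gorder}
G(z)\asymp z\,\phi\{u(z)\}\quad\text{for almost all large }z,
\end{equation}
where $u$ is an increasing affine function.

We next compare $\Pi$ with $\phi(u)$. For a constant $C_1$,
$$
G(z)\le C_1z\Pi(z)+\E[N_zI(N_z>C_1z)].
$$
The variable $N_z$ is normal, with mean $O(z)$ and fixed variance. If $C_1$ is large, the last term is thus $o[\phi\{u(z)\}]$. It follows that
\begin{equation}\label{low}
\Pi(z)\ge c\,\phi\{u(z)\}\quad\text{for almost all large }z.
\end{equation}

For a bound in the other direction, put $\Pi(z,b)=\PP(E_z,\,N_z\ge b)$. Its defining constraints are jointly linear in $(R,z,b)$, so it is log-concave in $(z,b)$. Also $\Pi(z,0)=\Pi(z)$. Since $G$ is not identically zero, there are $z_0$ and $b_0>0$ with $\Pi(z_0,b_0)>0$. For large $z$, choose $e\in[z^{-2},2z^{-2}]$ so that $z_e=(1-e)z+ez_0$ avoids the null set in \eqref{Gorder}. Then
$$
G(z_e)\ge eb_0\,\Pi(z_e,eb_0)\ge eb_0\,\Pi(z)^{1-e}\,\Pi(z_0,b_0)^e\ge cz^{-2}\Pi(z).
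$$
As $z_e-z=O(1/z)$, this gives $\Pi(z)\le Cz^3\phi\{u(z)\}$.

The two bounds imply that $\Phi^{-1}\{\Pi(z)\}+u(z)\to0$ as $z\to\infty$ outside a null set. By Ehrhard's inequality, this function is concave for large $z$. A concave function that tends to zero at infinity is nonpositive. Hence
$$
\Pi(z)\le\Phi\{-u(z)\}\le\phi\{u(z)\}/u(z)
$$
for large $z$, which contradicts \eqref{low}. \hfill$\square$

\medskip
\noindent{\it Proof of Corollary \ref{C1}.} At an interior maximizer $v_0$ of $\sigma$, we have $\beta=0$ and $s=\sigma$. Also $B_{v_0}(w)<1$ for $w\ne v_0$, and $B_{v_0}''(v_0)=\sigma''/\sigma-\kappa^2/\sigma^2<0$. So $v_0$ is dominant. Part (a) follows from Theorem \ref{T1} and continuity at the endpoints.

For (b), let $\tilde X$ be an observationally equivalent member of the model, and let $J$ be a small closed interval around $v_0$. By \eqref{tail},
$$
\PP(M\le t,V\in J)\ge\exp[-\{1+o(1)\}t^2/\{2\sigma^2(v_0)\}].
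$$
The left side is at most $\PP(\min_J\tilde X\le t)$. Applying Borell's inequality and shrinking $J$ gives $\tilde\sigma(v_0)\ge\max\sigma$. By symmetry, $\max\sigma\ge\max\tilde\sigma$. Thus $v_0$ also maximizes $\tilde\sigma$ and is dominant for both processes. Their means and variances agree near $v_0$, and hence everywhere by analyticity. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{T2}.} Let $g=\tilde H\circ H^{-1}$ and fix an arm. Put
$$
F^*(t,v)=\int_{-\infty}^tf^*(u,v)\,du=p\Phi(x)+q\phi(x).
$$
For $t\le H(L)$, the events $\{M\le t\}$ and $\{\tilde M\le g(t)\}$ give the same subdistribution of the mark. By \eqref{tail} and continuity in $v$, for each $v\in I$ there is a $\delta>0$ with
\begin{equation}\label{match}
\log\tilde F^*\{g(t),v\}=\log F^*(t,v)+O\big(e^{-\delta t^2}+e^{-\delta g(t)^2}\big).
\end{equation}
Since $F^*=q\phi(x)\{1+O(1/x)\}$, we obtain $g(t)=\tilde m+\tilde s(t-m)/s+O(1/t)$ as $t\to-\infty$. The function $g$ depends on neither the mark nor the arm. After a single affine change of $\tilde H$, we may thus assume that $g(t)=t+O(1/t)$, and that $\tilde m=m$ and $\tilde s=s$ on $I$ in both arms.

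If $s'(v)=0$, then \eqref{inverse} gives $\tilde\mu=\mu=m$ and $\tilde\sigma=\sigma=s$ at $v$. It remains to consider an interval $J\subset I$ on which $s'\ne0$.

For $v\in J$ and very negative $t$, define $g_v(t)$ by $\tilde F^*\{g_v(t),v\}=F^*(t,v)$. By \eqref{match}, $g_v-g$ decays faster than every power of $1/t$. The ratio $\Phi(x)/\phi(x)$ has an asymptotic expansion in powers of $1/x$. Successive substitution in the defining equation therefore shows that $g_v$ has an asymptotic expansion
$$
\hat g=t+\sum_{j\ge1}a_jt^{-j}.
$$
This is also the expansion of $g$, so it does not depend on $v$.

Differentiating the defining equation in $t$ and using \eqref{rho} expresses $g_v'$ in terms of $g_v$ and $t$. Hence $g_v'$ has an expansion too, and integration shows that it is $\hat g'$. We obtain the following identity of formal series in $1/t$:
\begin{equation}\label{formal}
\Lambda=\log(\tilde q/q)+\log\Theta,\qquad
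\Lambda=\frac{(\hat g-m)^2-(t-m)^2}{2s^2},\qquad
\Theta=\hat g'\,\frac{\hat g-\tilde\rho}{t-\rho}.
\end{equation}
The series $\Theta$ has constant term one. Because the paths are $C^3$, all coefficients are $C^1$ in $v$. Differentiating in $v$ removes $\hat g'$ and gives
$$
-\frac{s'}{s^3}\{(\hat g-m)^2-(t-m)^2\}-\frac{m'}{s^2}(\hat g-t)
=\Big(\log\frac{\tilde q}{q}\Big)'-\frac{\tilde\rho'}{\hat g-\tilde\rho}+\frac{\rho'}{t-\rho},
$$
where primes in this display denote derivatives in $v$. After multiplication by $\hat g-\tilde\rho$, this is a cubic equation for $\hat g$ over $\mathbb C(t)$ with nonzero leading coefficient. So $\hat g$ is algebraic.

We now use the classical argument that the exponential of a nonconstant algebraic function is not algebraic. The field $\mathbb C(t,\hat g)$ is closed under $d/dt$, and is the field of meromorphic functions on a compact Riemann surface. It contains $\Lambda$ and $\Theta$, and \eqref{formal} gives $d\Lambda=d\Theta/\Theta$. The left side has no residues. The right side has a nonzero residue at every zero or pole of $\Theta$. Hence $\Theta$ has no zeros or poles, so $\Theta=1$ and $\Lambda$ is constant in $t$. That is, for every $v\in J$,
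\begin{equation}\label{two}
\hat g'(\hat g-\tilde\rho)=t-\rho,\qquad \hat g'(\hat g-m)=t-m .
\end{equation}

If $\hat g=t$, then $\tilde\rho=\rho$ and $\tilde q=q$. Thus $\tilde p=p$, and \eqref{inverse} gives $\tilde\mu=\mu$ and $\tilde\sigma=\sigma$ on $J$.

Otherwise $\hat g'$ is not constant. Subtracting the equations in \eqref{two} gives $\hat g'(m-\tilde\rho)=m-\rho$. So $\tilde\rho=\rho=m$, and $\tilde p=p=0$. The second equation can be written as $\hat g'\hat g-t=m(\hat g'-1)$, which shows that $m$ is constant on $J$. Then \eqref{inverse} gives $\tilde y=y=0$. Hence $\tilde\mu=\mu=m$, and this function is constant on $J$. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{T3}.} Let $W,\xi_1,\xi_2$ be independent standard normal variables. The function $\psi(z)=-\log(2\cosh z)$ is even, has $\psi''<0$, and increases on $(-\infty,0]$. Define an increasing bijection $g:\mathbb R\to(-\infty,0)$ by
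$$
\Phi\{g(u)\}=\PP(\xi_1\le u,\ \xi_1\le\xi_2)=\Phi(u)-\Phi(u)^2/2 .
$$
Then $g\{\min(\xi_1,\xi_2)\}$ has the law of $-|\xi_1|$. By Ehrhard's inequality, $g$ is concave. Hence $\chi=\psi\circ g$ satisfies $\chi'>0$ and $\chi''<0$.

For $0<v<1/2$, put $u=-\cot(2\pi v)$ and $z=g(u)$, and define
\begin{align*}
X(v)&=W+\psi(z)+\psi'(z)(\xi_1-z),& X(1-v)&=W+\psi(z)+\psi'(z)(-\xi_1-z),\\
\tilde X(v)&=W+\chi(u)+\chi'(u)(\xi_1-u),& \tilde X(1-v)&=W+\chi(u)+\chi'(u)(\xi_2-u).
\end{align*}

We first check smoothness. The definition of $g$ gives $g(u)-u=O\{\Phi(u)\}$ as $u\to-\infty$, $g(u)=O\{\Phi(-u)^2\}$ as $u\to\infty$, and
$$
g'(u)=\Phi(-u)\exp[\{g(u)^2-u^2\}/2].
$$
By induction, every derivative of $g(u)-u$ at $-\infty$, and of $g(u)$ at $+\infty$, decays exponentially. The same holds for $\psi(z)-z$ at $-\infty$. So the coefficients of both processes converge exponentially fast in $|u|$, with exponentially small derivatives. Both processes therefore extend to $C^\infty$ paths on $[0,1]$, which are flat at $0$, $1/2$ and $1$ and equal $W+\psi(0)$ at $1/2$.

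A strictly concave function is the minimum of its tangent lines, and the minimum is attained only at the point of tangency. Thus $X$ has minimum $W+\psi(-|\xi_1|)$, attained at $z=-|\xi_1|$ in the half of $[0,1]$ selected by the sign of $\xi_1$. Likewise $\tilde X$ has minimum $W+\psi(z)$ at $z=g\{\min(\xi_1,\xi_2)\}$, in the half selected by the smaller $\xi_j$. In both cases the half is a fair coin toss independent of $(W,z)$, and $z$ is independent of $W$ with the same law. So $(W,M,V)$ has the same distribution under both processes. The density of $(M,V)$ is positive on $\mathbb R\times(0,1/2)$.

For $0<v<1/2$, the centered value and derivative of either process span the same space as $(W,\xi_1)$. So $v$ is regular, $\eta_1=W$ and $B_v\equiv1$, which makes $v$ borderline. At $v=1/4$ we have $u=0$ and $z<0$, so
$$
\mu=\psi(z)-z\psi'(z)>\psi(z)=\tilde\mu .
$$
Since $g$ is concave with limiting slope one at $-\infty$, we have $0<g'\le1$, and hence $\sigma\ge\tilde\sigma$. Take $I$ to be a small interval around $1/4$.

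For the shadowed case, let $W^*$ be a further independent standard normal variable. Let $\alpha:[1,2]\to[0,1]$ be a smooth increasing bijection that is flat at $1$. Extend $X$ to $[1,2]$ by
$$
X(v)=\{1-\alpha(v)\}X(1)+\alpha(v)(2W+W^*),
$$
and extend $\tilde X$ in the same way. The new minimum is the smaller of the old minimum and $2W+W^*$, and in the latter case the minimizer is $2$. The two laws of $(M,V)$ thus still agree, and the density remains positive on $\mathbb R\times I$. Now $B_v(2)=2$ for $v\in I$. Rescale $[0,2]$ to $[0,1]$. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{T4}.} Condition on the arm sizes, which are of order $n$, and fix an arm. Write $\lesssim$ for an inequality up to a factor $n^{o(1)}$. For random quantities it is to hold with probability tending to one. Bounds are uniform in $v\in[b_L,b_U]$, and $\theta=\theta_a(v)$.

Let $f_j^*=f^*(t_j,v)=n^{-\theta+o(1)}$. Let $\widehat Z\in\mathbb R^8$ collect $\widehat f(t_j,v)/f_j^*$ and $\partial_v\widehat f(t_j,v)/f_j^*$. Define $Z$ in the same way with $f^*$ in place of $\widehat f$, and $\bar Z$ with $S_a$ in place of $\widehat S_a$. The estimator has the form $\widehat\tau_a=\mathcal T(\widehat Z)$, and Theorem \ref{T1} gives $\tau_a=\mathcal T(Z)$.

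We have $\rho-t_0\asymp(\log n)^{1/2}$ and $D'(u)\sim6u^{-4}$, and the higher derivatives of $D$ are bounded on $[4,\infty)$. The other steps are quadratic interpolation at the $t_j$ and fixed smooth maps evaluated near the true parameters, where $s,q>0$. So there is a constant $C$ such that, within distance $(\log n)^{-C}$ of $Z$, the map $\mathcal T$ is defined and its first two derivatives are at most $(\log n)^C$.

Across a kernel window, $f^*$ changes by a factor $1+o(1)$, and each derivative of $f^*$ is $\lesssim f^*$. Taylor's formula for $f^*$, and \eqref{tail} for $f-f^*$, give
\begin{equation}\label{bias}
|\E\bar Z-Z|\lesssim h^r+h^{-1}n^{-\gamma\theta}.
\end{equation}
The two kinds of coordinates of $\bar Z$ have variances of exact orders $(nh^2f_j^*)^{-1}$ and $(nh^4f_j^*)^{-1}$. Also $nh^2f_j^*$ grows polynomially, because $3\epsilon<\nu$. Apply Bernstein's inequality on a grid of polynomially many marks, and use the Lipschitz continuity of $K$ and $K'$ between grid points. This gives
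$$
|\bar Z-\E\bar Z|\lesssim h^{-2}n^{-(1-\theta)/2}.
$$
The same argument bounds the corresponding averages of absolute summands by $h^{-1}n^{o(1)}$. The Kaplan--Meier estimator has uniform error $O_p(n^{-1/2})$ on $[0,L]$ (Andersen et al., 1993, Section IV.3), so
\begin{equation}\label{km}
|\widehat Z-\bar Z|\lesssim h^{-1}n^{-1/2}.
\end{equation}
Since $h^r\le n^{-1}$, we obtain $|\widehat Z-Z|\lesssim n^{-\nu+2\epsilon}$. The first assertion follows.

Now fix $v$ with $\theta>1/(2\gamma+1)$, that is, $\gamma\theta>(1-\theta)/2$. The windows for different $j$ are disjoint, and $\int KK'=0$. Hence the correlation matrix of $\bar Z$ tends to the identity. Lyapunov's condition holds because $nh^2f_j^*\to\infty$. So the standardized vector $\bar Z-\E\bar Z$ converges to a standard normal vector.

Let $e_n$ be the standard deviation of $\nabla\mathcal T(Z)^\top\bar Z$. Adding a constant $\delta$ to the process multiplies $\tau_a$ by $e^\delta$ and moves the argument of $\mathcal T$ at a speed $\lesssim1$. Thus $|\nabla\mathcal T(Z)|\gtrsim1$, and
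$$
e_n\gtrsim h^{-1}n^{-(1-\theta)/2}.
$$
The terms \eqref{bias} and \eqref{km} are smaller than this by a power of $n$. So is the quadratic Taylor remainder, which is $\lesssim h^{-4}n^{-(1-\theta)}$, because $3\epsilon<(1-\theta)/2$. Therefore $(\widehat\tau_a-\tau_a)/e_n$ converges to $N(0,1)$.

The empirical second moment matrix of the standardized summands converges in probability to the identity, again because $nh^2f_j^*\to\infty$, and their means are negligible. Replacing $\nabla\mathcal T(Z)$ by $\nabla\mathcal T(\widehat Z)$ changes the estimated standard deviation by $\lesssim h^{-4}n^{-(1-\theta)}$, which is $o(e_n)$. Replacing $S_a$ by $\widehat S_a$ changes it by a factor $1+o_p(1)$. Hence $n_a^{-2}\sum_i\widehat\vartheta_{ai}^2/e_n^2\to1$ in probability. The arms are independent given their sizes, and the result follows. \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
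\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). {\it Statistical Models Based on Counting Processes}. Springer.
\item Aza\"is, J.-M. and Wschebor, M. (2008). A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail. {\it Stochastic Process. Appl.} 118, 1190--1218.
\item Basu, A. P. and Ghosh, J. K. (1978). Identifiability of the multinormal and other distributions under competing risks model. {\it J. Multivariate Anal.} 8, 413--429.
\item Bogachev, V. I. (1998). {\it Gaussian Measures}. American Mathematical Society.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. {\it J. Econometrics} 32, 189--218.
\item Corey, L. et al. (2021). Two randomized trials of neutralizing antibodies to prevent HIV-1 acquisition. {\it N. Engl. J. Med.} 384, 1003--1014.
\item Deresa, N. W. and Van Keilegom, I. (2021). On semiparametric modelling, estimation and inference for survival data subject to dependent censoring. {\it Biometrika} 108, 965--979.
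\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} 53, 281--301.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. {\it Biometrika} 76, 325--330.
\item Heckman, J. J. and Honor\'e, B. E. (1990). The empirical content of the Roy model. {\it Econometrica} 58, 1121--1149.
\item Huang, Y. and Louis, T. A. (1998). Nonparametric estimation of the joint distribution of survival time and mark variables. {\it Biometrika} 85, 785--798.
\item Juraska, M. and Gilbert, P. B. (2013). Mark-specific hazard ratio model with multivariate continuous marks: an application to vaccine efficacy. {\it Biometrics} 69, 328--337.
\item Lo, S. M. S. and Wilke, R. A. (2017). Identifiability of the sign of covariate effects in the competing risks model. {\it Econometric Theory} 33, 1186--1217.
\item N\'adas, A. (1971). The distribution of the identified minimum of a normal pair determines the distribution of the pair. {\it Technometrics} 13, 201--202.
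\item Qu, L., Lv, L. and Sun, L. (2026). Causal inference for censored data with continuous marks. arXiv:2601.01854.
\item Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.
\item Sun, Y., Gilbert, P. B. and McKeague, I. W. (2009). Proportional hazards models with continuous marks. {\it Ann. Statist.} 37, 394--426.
\item Taylor, J., Takemura, A. and Adler, R. J. (2005). Validity of the expected Euler characteristic heuristic. {\it Ann. Probab.} 33, 1362--1396.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. {\it Proc. Natl. Acad. Sci. USA} 72, 20--22.
\end{list}

\end{document}
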